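# A SHORT CONVERGENCE PROOF FOR THE POLAK–TITS MULTIPLIER METHOD, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and Tits stated that, under constraint qualifications and a second order nondegeneracy assumption, their multiplier method has the following property: if its iterates have an accumulation point, then the penalty stays bounded and the whole sequence converges to a strong local minimizer. We show by an example that the claim about the whole sequence is false as stated. Under their assumptions, we give a short, self-contained proof of all the other claims of their theorem, and of this one whenever the Hessian of the final augmented Lagrangian is nonsingular at the accumulation point. It follows that their theorem holds as stated for all but countably many positive initial penalties. It holds for every positive initial penalty if an eigenvalue check is added to the penalty test.

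**Key Words:** nonlinear programming, augmented Lagrangian, error bound, total convergence, penalty limitation

## 1. Introduction

The multiplier method of Hestenes [H1] and Powell [P2] aims to solve a constrained problem by a sequence of unconstrained minimizations, with a penalty that need not tend to infinity. Polak and Tits [P1] proposed a version meant to achieve this from an arbitrary starting point. It shortens the steps of the unconstrained subroutine as the computation proceeds, and it raises the penalty only when the multiplier estimates move too much. Their main result, Theorem 2 of [P1], asserts that one accumulation point is enough to guarantee both a bounded penalty and *total convergence*, that is, convergence of the whole sequence.

The argument in [P1] uses two trapping results, one for unbounded and one for constant penalty. It also extends the estimates of Bertsekas [B1] and of Polyak and Tret'yakov [P3] by means of a uniform implicit function theorem. The proofs of the second trapping result and of the extension are omitted there. Later, penalty bounds for related methods were obtained in [C1, A1], and then by local error bounds in [B3, F1, K1]. These results take convergence or localization of the iterates as a hypothesis, so they do not yield the theorem of [P1]. We know of no other proof of that theorem.

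In fact no proof of the statement as printed can exist. Appendix 2 gives a run of the algorithm that meets every hypothesis, never changes the penalty, and has two accumulation points. We therefore fall short of the printed statement in one respect: for total convergence we require a certain Hessian to be nonsingular. Under the assumptions of [P1], this can fail only for countably many initial penalties, and one additional check in the algorithm excludes it altogether. Everything else is proved as stated or in stronger form.

The idea of the proof is as follows. Near a strong local minimizer $\hat x$, the distance to the primal-dual solution is bounded by the Kuhn–Tucker residual. Thus a late iterate near $\hat x$ supplies an almost exact multiplier to the next subproblem. Since the augmented Lagrangian increases with the penalty, the next objective is then bounded below, up to a vanishing error, by *one fixed function* with a strict local minimum at $\hat x$. Short descent steps cannot leave the basin of that minimum. This single argument handles bounded and unbounded penalties together. The same error bound, applied at two successive iterates, shows that the penalty test is eventually passed. No implicit function theorem or rate of convergence theorem is needed.

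The ingredients have precedents. The use of the residual and its error bound to bound the penalty comes from [B3, F1] and, most closely, from Kanzow and Steck [K1]. Trapping by short steps is the idea of [P1], and is related to the capture theorem in [B2]. Our passage from a subsequence to its successors resembles a lemma of Moré and Sorensen [M1]. Lemma 3 is a standard argument, corresponding to Lemmas 3 and 5 of [P1]. What we add is the common trapping argument, the counterexample and the two repairs. All the facts that we use are proved below.

## 2. A Criterion for Total Convergence

Consider the problem

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\}, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$. Write $G=(g,h)$, $y=(\lambda,\psi)$ and $L(x,y)=f(x)+\langle y,G(x)\rangle$. Let $Py=(\lambda_+,\psi)$ be the projection onto $Y=\mathbb R^m_+\times\mathbb R^\ell$. Derivatives of $L$, and of $F$ below, are taken with respect to $x$. The Kuhn–Tucker pairs of (1) are the zeros of

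$$T(x,w)=\big(\nabla L(x,w),\ P(w+G(x))-w\big). \tag{2}$$

When a Kuhn–Tucker pair $(\hat x,\hat y)$ is under discussion, $\hat G$ denotes the vector formed by $h$ and the *active* $g^j$, those with $g^j(\hat x)=0$.

**Definition 1.** A Kuhn–Tucker point $\hat x$, with multiplier $\hat y$, is a *strong local minimizer* if $\hat\lambda^j>0$ for every active $j$ and $\nabla^2L(\hat x,\hat y)$ is positive definite on $\ker\hat G'(\hat x)$.

The following assumptions are in force throughout. They are those of [P1], except that we do not need Lipschitz second derivatives.

**Assumption 1.** The functions $f,g,h$ are of class $C^2$.

**Assumption 2.** (i) For every $x$, if $w\in Y$, $G'(x)^Tw=0$, and $w^j=0$ whenever $g^j(x)<0$, then $w=0$. (ii) At every Kuhn–Tucker point, $\hat G'(\hat x)$ has full row rank. In particular, the multiplier is unique.

**Assumption 3.** A Kuhn–Tucker point at which $\nabla^2L(\hat x,\hat y)$ is positive semidefinite on $\ker\hat G'(\hat x)$ is a strong local minimizer.

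For $c>0$, the augmented Lagrangian is

$$F(x,y,c)=f(x)+\frac{\|P(y+cG(x))\|^2-\|y\|^2}{2c}=\max_{w\in Y}\Big\{L(x,w)-\frac{\|w-y\|^2}{2c}\Big\}. \tag{3}$$

The second form (cf. [R1]) follows by completing the square. It shows that *$F$ is nondecreasing in $c$*. From the first form and $\|P(y+cG)\|\le\|y\|+c\|PG\|$ we get

$$F(x,y,c)\le f(x)+\|y\|\,\|PG(x)\|+\tfrac c2\|PG(x)\|^2. \tag{4}$$

With $u=P(y+cG(x))$ we have $\nabla F(x,y,c)=\nabla L(x,u)$. As a substitute for the Hessian of $F$, the method uses

$$H(x,y,c,\mu)=\nabla^2L(x,u)+c\,h'(x)^Th'(x)+c\sum_{j:\ g^j(x)\ge-\lambda^j/c-\mu}\nabla g^j(x)\nabla g^j(x)^T. \tag{5}$$

Finally, given a Kuhn–Tucker pair $(\hat x,\hat y)$, put

$$Q(x,w,c)=\nabla^2L(x,w)+c\,\hat G'(x)^T\hat G'(x),\qquad \hat Q(c)=Q(\hat x,\hat y,c).$$

Our first lemma collects classical facts; for (b), see [D1].

**Lemma 1.** Let $\hat x$ be a strong local minimizer.

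(a) There are a constant $M$ and a closed ball $N$ about $(\hat x,\hat y)$ on which $\|(x,w)-(\hat x,\hat y)\|\le M\|T(x,w)\|$.

(b) $\hat Q(c)\succ0$ for some $c>0$. If $\hat Q(c)\succeq0$, then $\hat Q(c')\succ0$ for all $c'>c$.

(c) If $c>0$ and $\hat Q(c)\succ0$, then $F(\cdot,\hat y,c)$ has a strict local minimum at $\hat x$, with value $f(\hat x)$.

*Proof.* (a) By strict complementarity, near $(\hat x,\hat y)$ the second block of $T$ consists of $\hat G(x)$ and of $-w^j$ for the inactive $j$. So $T$ is differentiable there. If its derivative at $(\hat x,\hat y)$ annihilates $(d,v)$, then the inactive components of $v$ vanish, $\hat G'd=0$, and $\nabla^2L\,d+G'^Tv=0$. Multiplying by $d$ gives $\langle d,\nabla^2L\,d\rangle=0$, so $d=0$. Then $v=0$ by Assumption 2(ii). The derivative is thus invertible, and (a) follows from the first order expansion of $T$.

(b) If there were unit vectors $d_k$ with $\langle d_k,\hat Q(k)d_k\rangle\le0$ for $k=1,2,\dots$, they would accumulate at a unit vector $d$ with $\hat G'd=0$ and $\langle d,\nabla^2L\,d\rangle\le0$. This contradicts Definition 1. Next, $\hat Q(c')=\hat Q(c)+(c'-c)\hat G'^T\hat G'$ is a sum of two positive semidefinite matrices, and the first is positive definite on the kernel of the second.

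(c) Near $\hat x$ we have $F(x,\hat y,c)=L(x,\hat y)+\frac c2\|\hat G(x)\|^2$. At $\hat x$ this function has value $f(\hat x)$, gradient zero and Hessian $\hat Q(c)$. ∎

We now isolate the properties of the iterates that matter. Let $S$ be a compact set whose interior contains all Kuhn–Tucker multipliers, and let $\gamma_i,\mu_i,\rho_i$ be nonnegative and tend to zero. For a sequence $(x_i,y_i,c_i)$, write

$$F_i=F(\cdot,y_i,c_i),\quad H_i=H(x_i,y_i,c_i,\mu_i),\quad u_i=P(y_i+c_iG(x_i)),\quad r_i=\|u_i-y_i\|/c_i.$$

For the rest of this section we suppose that the following conditions hold.

- **(C1)** $\|\nabla F_i(x_i)\|\le\gamma_i$ and $H_i\succeq-2\mu_iI$.
- **(C2)** $x_i$ is reached from $x_{i-1}$ by finitely many steps of length at most $\rho_i$, none of which increases $F_i$.
- **(C3)** $y_i\in S$, and $y_{i+1}=u_i$ whenever $u_i\in S$.
- **(C4)** $0<c_i\le c_{i+1}\le\kappa c_i$ for a constant $\kappa$, and either $c_i\to\infty$ or $u_i-y_i\to0$.

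In either case of (C4),

$$r_i\to0\ \text{ along every subsequence on which }u_i\text{ is bounded}. \tag{6}$$

**Lemma 2.** For all $i$, $\ \|PG(x_i)\|\le r_i$ and $\|T(x_i,u_i)\|\le\gamma_i+r_i$.

*Proof.* Let $v=(u_i-y_i)/c_i$. If $j$ indexes an equality, or if $u_i^j>0$, then $G^j(x_i)=v^j$. Otherwise $u_i^j=0$ and $g^j(x_i)\le v^j$. In both cases the $j$th components of $PG(x_i)$ and of $P(u_i+G(x_i))-u_i$ have modulus at most $|v^j|$. Finally, $\|\nabla L(x_i,u_i)\|\le\gamma_i$ by (C1). ∎

**Lemma 3.** Suppose that $x_i\to\hat x$ along an infinite index set $K$. Then $\hat x$ is a strong local minimizer, $u_i\to\hat y$ along $K$, and $H_i=Q(x_i,u_i,c_i)$ for all large $i\in K$.

*Proof.* All limits are taken along $K$. We first show that $u_i$ is bounded. This is clear if $u_i-y_i\to0$. If $c_i\to\infty$, then eventually $u_i^j=0$ for each $j$ with $g^j(\hat x)<0$. Were $u_i$ unbounded, dividing $\nabla L(x_i,u_i)\to0$ by $\|u_i\|$ and passing to a subsequence would give a unit vector $w$ violating Assumption 2(i).

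By (6) and Lemma 2, $T(x_i,u_i)\to0$. Hence $\hat x$ is a Kuhn–Tucker point, and $u_i$ converges to its unique multiplier $\hat y$.

For inactive $j$ we have $|\lambda_i^j|/c_i\le u_i^j/c_0+r_i\to0$, so $j$ is eventually absent from the sum (5) defining $H_i$. Therefore, for large $i\in K$,

$$Q(x_i,u_i,c_i)\succeq H_i\succeq-2\mu_iI. \tag{7}$$

Given $d\in\ker\hat G'(\hat x)$, let $d_i$ be its projection onto $\ker\hat G'(x_i)$. By Assumption 2(ii), $d_i\to d$. Applying (7) to $d_i$ and taking limits gives $\langle d,\nabla^2L(\hat x,\hat y)d\rangle\ge0$. By Assumption 3, $\hat x$ is a strong local minimizer.

In particular, each active $j$ eventually has $u_i^j>0$, and so is present in (5). The first inequality in (7) is then an equality. ∎

**Proposition 1.** Let $\hat x$ be an accumulation point of $\{x_i\}$. Suppose that there is a $c>0$ with $\hat Q(c)\succ0$ and $c_i\ge c$ for all large $i$. Then $(x_i,u_i)\to(\hat x,\hat y)$, and $y_{i+1}=u_i$ for all large $i$.

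*Proof.* Take $N$ from Lemma 1(a), and let $K=\{i\mid(x_i,u_i)\in N\}$. This set is infinite by Lemma 3. By (6), Lemma 2 and Lemma 1(a),

$$r_i\to0\quad\text{and}\quad(x_i,u_i)\to(\hat x,\hat y)\quad\text{along }K.$$

Since $\hat y$ is interior to $S$, we have $y_{i+1}=u_i$ for large $i\in K$. It therefore suffices to show that $i+1\in K$ for all large $i\in K$.

By Lemma 1(c), for every small $\delta>0$ there is an $\eta>0$ such that

$$F(\cdot,\hat y,c)\ge f(\hat x)+2\eta\quad\text{on the shell}\quad D=\{x\mid\delta\le\|x-\hat x\|\le2\delta\}.$$

Since $y_{i+1}\to\hat y$ along $K$ and $F$ is nondecreasing in the penalty, for large $i\in K$ we obtain

$$F_{i+1}\ge F(\cdot,y_{i+1},c)\ge f(\hat x)+\eta\quad\text{on }D. \tag{8}$$

On the other hand, $c_{i+1}r_i\le\kappa\|u_i-y_i\|$ is bounded along $K$. So (4) and Lemma 2 give, for large $i\in K$,

$$F_{i+1}(x_i)\le f(x_i)+\|y_{i+1}\|r_i+\tfrac12c_{i+1}r_i^2<f(\hat x)+\eta. \tag{9}$$

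For large $i\in K$ we also have $\|x_i-\hat x\|<\delta$ and $\rho_{i+1}\le\delta$. By (8) and (9), the descent steps from $x_i$ to $x_{i+1}$ cannot land in $D$, and they are too short to jump over it. Hence $\|x_{i+1}-\hat x\|<\delta$.

As $\delta$ is arbitrarily small, $x_{i+1}\to\hat x$ along $K$. Lemma 3 then gives $u_{i+1}\to\hat y$ along $K$. Thus $i+1\in K$ for all large $i\in K$. ∎

## 3. Automatic Limitation of the Penalty

We restate Algorithm 2 of [P1], indexing the penalty by the iteration number. Its subroutine $A$ is recalled in Appendix 1. The proof applies to any subroutine whose output satisfies (C1) and (C2).

**Algorithm 1.**

*Data:* A compact set $S=S_\lambda\times S_\psi$ whose interior contains all Kuhn–Tucker multipliers; $x_{-1}\in\mathbb R^n$; $y_0\in S$; $c_0>0$.

*Parameters:* $a\ge1$ and $b\ge0$ with $a+b>1$; $\theta\in(0,1)$; positive sequences $\gamma_i,\mu_i,\rho_i$ tending to zero.

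*Step 0.* Set $i=0$ and $\xi_0=1$.

*Step 1.* Compute $x_i=A(x_{i-1},y_i,c_i,\gamma_i,\mu_i,\rho_i)$ and $u_i=P(y_i+c_iG(x_i))$. Stop if $\nabla F_i(x_i)=0$, $u_i=y_i$ and $H(x_i,y_i,c_i,0)\succeq0$.

*Step 2.* Take $\lambda_{i+1}$ to be the $\lambda$-part of $u_i$ if that part lies in $S_\lambda$, and $\lambda_i$ otherwise. Update $\psi_i$ in the same way, using $S_\psi$.

*Step 3.* If

$$\|u_i-y_i\|^2\le\xi_i, \tag{10}$$

set $c_{i+1}=c_i$. Otherwise set $c_{i+1}=ac_i+b$.

*Step 4.* Set $\xi_{i+1}=\theta\xi_i+\frac{1+\theta}{\theta}\gamma_{i+1}$, replace $i$ by $i+1$, and return to Step 1.

Test (10) is (47a) of [P1], once the misprinted last term $\lambda$ in (46a) there is read as $\lambda/c$. We require $c_0>0$ so that $F$ is defined. The condition $\sum\gamma_i<\infty$ of [P1] is not needed.

**Theorem 1.** Suppose that Assumptions 1–3 hold and that Step 1 is always well defined.

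(i) If the algorithm stops, its last iterate is a strong local minimizer.

(ii) Suppose that it does not stop and that $\{c_i\}$ is bounded, with final value $\bar c$. Then every accumulation point $\hat x$ of $\{x_i\}$ is a strong local minimizer with $\hat Q(\bar c)\succeq0$. If $\hat Q(\bar c)$ is nonsingular, then $(x_i,y_i)\to(\hat x,\hat y)$.

(iii) If it does not stop and $\{c_i\}$ is unbounded, then $\|x_i\|\to\infty$.

Theorem 2 of [P1] states (i), states (iii) with the conclusion that $\{x_i\}$ is unbounded, and asserts $x_i\to\hat x$ in (ii) without the nonsingularity condition. Appendix 2 shows that this condition cannot be dropped.

*Proof.* We shall twice use an elementary fact: if $0\le t_i\le\tau t_{i-1}+\varepsilon_i$ for large $i$, with $0<\tau<1$ and $\varepsilon_i\to0$, then $t_i\to0$. (The sequence is bounded, and its upper limit $t$ satisfies $t\le\tau t$.) In particular, $\xi_i\to0$.

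An infinite run satisfies (C1)–(C3) by construction. It satisfies (C4) with $\kappa=a+b/c_0$. Indeed, if (10) fails infinitely often then $c_i\to\infty$. Otherwise $c_i$ is eventually constant and $\|u_i-y_i\|^2\le\xi_i\to0$.

(i) If the algorithm stops at iteration $k$, the constant sequence $(x_k,y_k,c_k)$ satisfies (C1)–(C4) with all tolerances zero. Apply Lemma 3.

(ii) By Lemma 3, $\hat x$ is a strong local minimizer and $H_i\to\hat Q(\bar c)$ along a subsequence. Hence $\hat Q(\bar c)\succeq0$ by (C1). If this matrix is nonsingular, apply Proposition 1 with $c=\bar c$.

(iii) Here $c_i\to\infty$. Suppose that $\{x_i\}$ has an accumulation point $\hat x$. By Lemma 3, Lemma 1(b) and Proposition 1, $(x_i,u_i)\to(\hat x,\hat y)$ and eventually $y_i=u_{i-1}$. Put $\Delta_i=\|u_i-y_i\|$. For large $i$, Lemmas 1(a) and 2 give

$$\Delta_i\le\|u_i-\hat y\|+\|u_{i-1}-\hat y\|\le M\Big(\gamma_i+\frac{\Delta_i}{c_i}+\gamma_{i-1}+\frac{\Delta_{i-1}}{c_{i-1}}\Big).$$

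Once $M/c_{i-1}\le\sqrt\theta/4$, it follows that

$$\Delta_i\le2M(\gamma_i+\gamma_{i-1})+\tfrac12\sqrt\theta\,\Delta_{i-1}.$$

By Step 4, $\xi_i\ge\gamma_i$ and $\xi_i\ge\theta\xi_{i-1}\ge\theta\gamma_{i-1}$ for $i\ge2$. So $t_i=\Delta_i/\sqrt{\xi_i}$ satisfies

$$t_i\le2M\big(\sqrt{\gamma_i}+\sqrt{\gamma_{i-1}/\theta}\,\big)+\tfrac12t_{i-1},$$

and therefore $t_i\to0$. But (10) says precisely that $t_i\le1$. The penalty is thus eventually constant, a contradiction. Hence $\{x_i\}$ has no accumulation point. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, its conclusions hold without the nonsingularity condition in each of the following cases.

(a) The algorithm is unchanged, and $c_0$ lies outside a certain countable set that depends only on $f,g,h,a,b$.

(b) The initial penalty $c_0>0$ is arbitrary, and Step 3 keeps the penalty unchanged only when both (10) and $H_i\succeq I/c_i$ hold.

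In both cases, therefore, all the conclusions of Theorem 2 of [P1] are valid.

*Proof.* (a) By Lemma 1(a), strong local minimizers correspond to isolated zeros of $T$, so there are at most countably many. By Lemma 1(b), each has at most one $c$ for which $\hat Q(c)$ is positive semidefinite and singular. Let $E$ be the countable set of these values. The penalty after $k$ increases is a strictly increasing affine function of $c_0$. Hence only countably many $c_0$ can lead to $\bar c\in E$.

(b) Conditions (C1)–(C4) hold as before, and (i) is unaffected. In (ii), $\hat Q(\bar c)$ is a limit of matrices $H_i\succeq I/\bar c$, and so is nonsingular. In (iii), we must check that the added test is also eventually passed when $(x_i,u_i)\to(\hat x,\hat y)$ and $c_i\to\infty$. Fix $c$ with $\hat Q(c)\succ0$. By Lemma 3, for large $i$,

$$H_i=Q(x_i,u_i,c_i)\succeq Q(x_i,u_i,c)\to\hat Q(c),$$

whereas $1/c_i\to0$. ∎

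## Conclusion

Under Assumptions 1–3, an error bound and one comparison function account for the behavior of the Polak–Tits method. If the iterates have an accumulation point, the penalty is bounded and every accumulation point is a strong local minimizer. Total convergence can then fail only if the penalty settles exactly at the value where $\hat Q(c)$ first becomes positive semidefinite. The subroutine already examines the least eigenvalue of $H_i$, so the check that rules this out requires no new information.

## Appendix 1. The Unconstrained Subroutine

The following is Algorithm A1 of [P1], in condensed form. Fix $y,c,\gamma,\mu,\rho$ and parameters $\alpha,\beta\in(0,1)$ and $\varepsilon_0>0$. At the current point $z$, write $q=\nabla F(z,y,c)$ and $H=H(z,y,c,\mu)$.

*Step 1.* Compute $\phi=\min\{\frac12\langle e,He\rangle\mid\|e\|\le1\}$, and choose any minimizer $e$ with $\langle q,e\rangle\le0$.

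*Step 2.* If $\|q\|\le\gamma$ and $\phi\ge-\mu$, return $z$.

*Step 3.* If $H\succeq\varepsilon_0I$, set $p=-H^{-1}q$ and $\nu=1$. Otherwise set $p=e-q$. In that case take $\nu=1$ if $\langle p,Hp\rangle\le0$; if not, let $\nu$ be the largest of $1,\beta,\beta^2,\dots$ that does not exceed $-\langle q,p\rangle/\langle p,Hp\rangle$.

*Step 4.* Let $\sigma$ be the largest of $\nu,\nu\beta,\nu\beta^2,\dots$ such that $\sigma\|p\|\le\rho$ and

$$F(z+\sigma p,y,c)-F(z,y,c)\le\alpha\big[\sigma\langle q,p\rangle+\tfrac12\sigma^2\langle p,Hp\rangle\big]. \tag{A1}$$

Replace $z$ by $z+\sigma p$ and return to Step 1.

Step 3 makes the bracket in (A1) nonpositive, so (C2) holds. Step 2 gives (C1). Finite termination of the subroutine is a hypothesis of Theorem 1, as it is of Theorem 2 in [P1].

## Appendix 2. A Counterexample

**Proposition A1.** There is a problem with analytic data satisfying Assumptions 1–3, and a run of Algorithm 1 with the subroutine of Appendix 1 and $\sum\gamma_i<\infty$, in which the penalty is constant and $\{x_i\}$ has two accumulation points.

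*Proof.* Let $x=(s,t)\in\mathbb R^2$. There are no inequality constraints, and

$$h(x)=(s^2-1)\exp(t),\qquad f(x)=\tfrac12t^2-\tfrac12h(x)^2.$$

The gradient $\nabla h=\exp(t)\,(2s,\ s^2-1)$ never vanishes, so Assumption 2 holds. The feasible set consists of the lines $s=\pm1$, on which $f=t^2/2$. The Kuhn–Tucker points are $(\pm1,0)$, with multiplier $0$. At both, $\nabla^2L=\operatorname{diag}(-4,1)$ and $\ker h'$ is the $t$-axis. Both are therefore strong local minimizers, and Assumption 3 holds.

Take $S=[-1,1]$, $y_0=0$, $c_0=1$, $x_{-1}=(-1,1)$ and $\beta=\frac12$. With $\gamma_{-1}=1$, define for $i\ge0$

$$\tau_i=2^{-i-1},\qquad\rho_i=\tfrac32\tau_i,\qquad\gamma_i=(1-\tau_i)^{2/\tau_i}\gamma_{i-1}.$$

Then $0<\gamma_i\le\exp(-2)\gamma_{i-1}$, so $\sum\gamma_i<\infty$. The remaining parameters are arbitrary. We construct by induction a run with

$$y_i=0,\qquad c_i=1,\qquad x_i=((-1)^i,\gamma_i). \tag{A2}$$

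Suppose that $y_i=0$, $c_i=1$ and $x_{i-1}=((-1)^{i-1},\gamma_{i-1})$. Then $F_i(x)=t^2/2$, so at every point $q=(0,t)$, $H=\operatorname{diag}(0,1)$ and $\phi=0$. In Step 1 of the subroutine we may, and do, choose $e=((-1)^i,0)$.

At a point with $\gamma_i<t\le1$, Step 3 gives $p=((-1)^i,-t)$ and $\nu=1$. The left side of (A1) equals the bracket, which is negative for $0<\sigma\le1$, so (A1) holds for all such $\sigma$. Since $1<\|p\|\le\sqrt2$, the condition $\sigma\|p\|\le\rho_i$ selects $\sigma=\tau_i$. Each inner step is therefore

$$(s,t)\mapsto\big(s+(-1)^i\tau_i,\ (1-\tau_i)t\big).$$

The stopping condition $t\le\gamma_i$ is first met after exactly $2/\tau_i$ steps, at $x_i=((-1)^i,\gamma_i)$.

There $h(x_i)=0$, so $u_i=y_i$ and (10) holds. Thus $y_{i+1}=0$ and $c_{i+1}=1$. Since $\nabla F_i(x_i)\ne0$, the algorithm does not stop. This proves (A2), and $\{x_i\}$ accumulates at both $(1,0)$ and $(-1,0)$. ∎

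In this example $\hat Q(1)=\operatorname{diag}(0,1)$ is singular at both points, in agreement with Theorem 1. The run uses the freedom, left by (A12) of [P1], to choose either unit eigenvector for the eigenvalue zero. We do not decide whether some particular rule for this choice would restore total convergence.

The example also refutes Proposition 2 of [P1], which is stated there without proof. The lemma offered in its support controls only nearly feasible points, and the inner iterates need not be nearly feasible.
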